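# Conditional Lower Bounds for Size Constrained 2-Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of splitting $n$ points of $\mathbb R^d$ into two clusters of prescribed sizes, so as to minimize the sum of the $p$-th powers of the $\ell_p$ distances to the centroids. For fixed $d$, enumeration solves it in $n^{d+O(1)}$ time under Euclidean norm and in $O(n^{2d+1})$ time under Manhattan norm. We prove that the factor 2 in the latter exponent is optimal as $d$ grows, unless hyperclique detection admits a saving in the exponent that is independent of the arity. This holds for equal sizes and integer coordinates of magnitude $O(n)$, while on such inputs we solve the unconstrained problem in $n^{d+O(1)}$ time. Under the same assumption, for every integer $p\ge3$ the exponent is at least $\big(1+(1-2^{2-p})^2-o(1)\big)d$. Without any assumption, we show that these problems are W[1]-hard with respect to $d$, and for every $d\ge3$ we construct Manhattan instances with $\Omega(n^{2d-1})$ strictly separated optimal solutions.

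*Keywords:* cluster size constraints, Manhattan norm, lower bounds, hyperclique, parameterized complexity

## 1. Introduction

In the Size Constrained 2-Clustering Problem in $\mathbb R^d$ (2-SCC-$d$), a set of $n$ points has to be divided into clusters of sizes $k$ and $n-k$ with least total dispersion around the two centroids. The problem is NP-hard when $d$ is part of the input [3], and so is unconstrained 2-clustering under Manhattan norm [8]. For fixed $d$, the question is to determine the exponent of $n$.

In the plane, Lin, Bertoni and Goldwurm [10] solve the problem in $O(n\sqrt[3]{k}\log^2 n)$ time under Euclidean norm and in $O(n^2\log n)$ time under Manhattan norm. Both algorithms scan the bipartitions allowed by a separation result. The authors ascribe the gap between the two norms to the shape of the separating curves, and they suggest that a better count of the separable bipartitions might reduce it. In dimension $d$, enumeration leaves a wider gap: it takes $n^{d+O(1)}$ time in the Euclidean case and $O(n^{2d+1})$ time in the Manhattan case.

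In this work we show how far this approach can be improved in higher dimension. Our main result is a reduction from hyperclique detection that loses only an arbitrarily small fraction of the exponent. If the Manhattan problem can be solved in $O(n^{\gamma d})$ time for infinitely many $d$, then for *every* arity $h$ and every $\varepsilon>0$:

- hypercliques of size $q$ in $h$-uniform hypergraphs on $N$ vertices can be detected in $O(N^{(\gamma/2+\varepsilon)q})$ time, for infinitely many $q$;
- Max-$h$-SAT on $v$ variables can be solved in time $2^{(\gamma/2+\varepsilon)v}$, up to a polynomial factor.

Exhaustive search for these two problems has recently been beaten for each fixed $h$, but with a saving that depends on $h$ (see [4]). We call Hypothesis H the statement that no saving for hypercliques is uniform in $h$. Under Hypothesis H we obtain three conclusions as $d$ grows.

1. The optimal exponent under Manhattan norm is $(2\pm o(1))d$.
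2. The size constraint is responsible for the factor 2. Our hard instances have integer coordinates of magnitude $O(n)$, and on such inputs we solve the unconstrained problem in $n^{d+O(1)}$ time.
3. Among the $\ell_p$ norms with integer $p$, only the Euclidean norm allows the exponent $(1+o(1))d$. For $p\ge3$ the exponent is at least $(\gamma_p-o(1))d$, where
$$\gamma_p=1+(1-2^{2-p})^2 .$$

Note that $\gamma_1=2$, $\gamma_2=1$, $\gamma_3=5/4$ and $\gamma_p\to2$.

Two further results need no hypothesis. For every positive integer $p\neq2$ the problem is W[1]-hard with respect to $d$. Moreover, for every $d\ge3$ there are Manhattan instances with $\Omega(n^{2d-1})$ strictly separated optimal solutions, so no better count of the candidates can close the gap in these dimensions. We prove no new lower bound for $d=2$.

The closest earlier result is due to Bai, Fomin and Xu [2], who prove that unconstrained Euclidean 2-means is W[1]-hard with respect to $d$. Analogous results are known for Euclidean 2-center [5] and for norm maximization over zonotopes [6]. They determine the exponent only up to a constant factor, and hence do not distinguish $d$ from $2d$. We know of no earlier bound of this kind for Manhattan 2-clustering. In view of the announced refutation of the Exponential Time Hypothesis (see [2, 4]), we use neither that hypothesis nor its strong version, and as in [2] we state the reduction itself.

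Some of our tools are borrowed. Packing a constraint problem into the digits of integers is a standard technique (see for instance [1]), and Lemma 2 is a variant of the subcube batch codes of [9]. Making many candidates tie and then perturbing their costs is also the plan of [6].

## 2. Problem definition

Under $\ell_p$ norm, the *weight* of a finite set $A\subset\mathbb R^d$ is
$$W(A)=\min_{a\in\mathbb R^d}\sum_{x\in A}\|x-a\|_p^p,$$
and any minimizer is a *centroid* of $A$. For $p=1$ the centroids are the component-wise medians, so each coordinate of a centroid can be chosen among the corresponding coordinates of the points of $A$. A norm without subscript is Euclidean.

> **2-SCC-$d$ problem under $\ell_p$ norm**
> Given a set $X\subset\mathbb R^d$ of $n$ points and an integer $k$, find a bipartition $\{A,B\}$ of $X$ with $|A|=k$ and least weight $W(A)+W(B)$.

The problem is *balanced* if $k=n/2$. The *cost* of $(A,B)$ at centers $a,b$ is $\sum_{x\in A}\|x-a\|_p^p+\sum_{x\in B}\|x-b\|_p^p$, and we set
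$$D(x)=\|x-a\|_p^p-\|x-b\|_p^p .$$

**Lemma 1 (Swapping Lemma [3, 10]).** *If $\{A,B\}$ is an optimal solution with centroids $a,b$, then $D(x)\le D(x')$ for all $x\in A$ and $x'\in B$.*

Indeed, otherwise exchanging $x$ and $x'$ would lower the cost. For $p=2$ the clusters are separated by a hyperplane [3]. There are $O(n^d)$ such bipartitions, and they can be listed in $n^{d+O(1)}$ time [7].

We use the partite form of hyperclique detection.

> **Hyperclique$(h,q)$**
> There are $q\ge h$ variables ranging over $\{0,\dots,N-1\}$, and a table of allowed $h$-tuples for every set of $h$ variables. Decide whether some assignment is allowed by all tables.

For $h=2$ this is the W[1]-complete Multicolored Clique problem. For each $h$ there is $\varepsilon_h>0$ such that, for $q>h$, the problem is solvable in $\tilde O(N^{(1-\varepsilon_h)q})$ time [4]. To our knowledge, no saving independent of $h$ is known.

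**Hypothesis H.** *For every $\varepsilon>0$ there is $h$ such that, for all sufficiently large $q$, Hyperclique$(h,q)$ cannot be solved in $O(N^{(1-\varepsilon)q})$ time.*

Running times refer to the word RAM. The following theorem is proved in Sections 4–7.

**Theorem 1.** *Let $p\ne2$ be a positive integer, $h\ge2$ and $\varepsilon>0$. There are constants $c,q_0>0$ and a computable function $f$ with the following property. For $q\ge q_0$, an instance of Hyperclique$(h,q)$ can be transformed in $f(q)N^{c+1}$ time into a threshold and a set $X\subset\mathbb Z^d$ of $n$ points, with*
$$n\le f(q)N^c,\qquad d\le(1+\varepsilon)\frac{q}{\gamma_p\,c},$$
*such that the instance is solvable if and only if $X$ has a balanced bipartition of weight at most the threshold. The answer can also be read from any optimal balanced bipartition. For fixed $q$ the coordinates have $O(\log n)$ bits, and for $p=1$ their absolute value is at most $1000dn$.*

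**Corollary 1.** *For every positive integer $p\neq2$, the balanced 2-SCC-$d$ problem under $\ell_p$ norm has the following properties.*

*(a) Its decision version is W[1]-hard with respect to $d$.*

*(b) Suppose it is solvable in $O(n^{\gamma d})$ time for infinitely many $d$, where $\gamma>0$. Then, for all $h\ge2$ and $\varepsilon>0$, Hyperclique$(h,q)$ is solvable in $O(N^{(\gamma/\gamma_p+\varepsilon)q})$ time for infinitely many $q$. Moreover, Max-$h$-SAT on $v$ variables is solvable in time $2^{(\gamma/\gamma_p+\varepsilon)v}$, up to a polynomial factor.*

*(c) Under Hypothesis H, for every $\varepsilon>0$ and all sufficiently large $d$, it is not solvable in $O(n^{(\gamma_p-\varepsilon)d})$ time.*

*For $p=1$, all this holds for integer coordinates of absolute value at most $1000dn$.*

*Proof.* Part (a) is the case $h=2$ of Theorem 1.

For (b), apply the theorem with a small $\varepsilon'$. Take a large $d$ for which the algorithm exists, set $q=\lfloor\gamma_pcd/(1+\varepsilon')\rfloor$, and pad the points with zero coordinates up to dimension $d$. The total time is $O(N^{c+1}+N^{c\gamma d})$, and $c\gamma d\le(1+\varepsilon')(q+1)\gamma/\gamma_p$.

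For Max-$h$-SAT we use the known reduction (see [11]). Split the variables into $q$ blocks, so that $N=2^{\lceil v/q\rceil}$, and assign each clause to $h$ blocks that contain its variables. For each set of $h$ blocks, guess how many of its clauses are satisfied. This gives polynomially many instances of Hyperclique$(h,q)$.

Part (c) follows from (b). □

For example, under Manhattan norm any $\gamma<1.92$ would already improve the $O(2^{0.9601v})$ bound for Max-3-SAT given in [4].

## 3. Upper bounds under Manhattan norm

For $p=1$ there are at most $n^{2d}$ candidate pairs of centroids. For each pair, the best choice of $A$ consists of $k$ points with smallest values of $D$, and these are found by linear time selection. Hence 2-SCC-$d$ is solvable in $O(n^{2d+1})$ time, which matches Corollary 1(c) up to $o(d)$ in the exponent.

Without the size constraint, half of the parameters need not be enumerated.

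**Proposition 1.** *For $n$ points in $\{-U,\dots,U\}^d$, a bipartition of least Manhattan weight, with unconstrained sizes, can be computed in $(4U+1)^d(dnU)^{O(1)}$ time, where the hidden constant is absolute.*

*Proof.* It suffices to minimize $\sum_x\min\{\|x-a\|_1,\|x-b\|_1\}$ over integer points $a,b$ and to assign each point to a nearest center. We try all $(4U+1)^d$ values of $\delta=b-a$. After reflecting some axes we may assume $\delta\ge0$. The function of $a\in\{-U,\dots,U\}^d$ to be minimized is
$$\sum_x\|x-a-\delta\|_1+\sum_x\min\{0,D_x(a)\},\qquad D_x(a)=\sum_{i=1}^d\big(|x_i-a_i|-|x_i-a_i-\delta_i|\big).$$

The $i$-th term of $D_x$ is a non-increasing function of $a_i$. Hence $D_x(a)$ and $D_x(a')$ lie between $D_x(a\vee a')$ and $D_x(a\wedge a')$, and the two pairs have the same sum. By concavity, $\min\{0,D_x\}$ is submodular. The first sum is separable, so the whole function is submodular.

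Encode $a$ by the set $\{(i,u):-U<u\le a_i\}$. These sets form a family closed under union and intersection, on a ground set of $2dU$ elements. A submodular function on such a family can be minimized in polynomial time [12]. □

For fixed $d$ and $U\le1000dn$ this time is $n^{d+O(1)}$.

## 4. From hypercliques to transversal sums

A hyperplane piece of a Manhattan separating surface has only finitely many possible directions. For this reason we first reduce to a problem in which all coefficients are 0 or 1.

For $z\in\mathbb Z^{r\times g}$ and $S\in\{0,\dots,g\}^r$, the *transversal sum* $z_S=\sum_{i:S(i)\ne0}z_{i,S(i)}$ takes at most one entry from each row.

> **TS$(r,g)$**
> Given $L$ and sets $T_S\subseteq\{-L,\dots,L\}$, with $T_{(0,\dots,0)}=\{0\}$, decide whether some $z\in\mathbb Z^{r\times g}$ satisfies $z_S\in T_S$ for all $S$.

Transversal sums can simulate bounded coefficients. Fix $C,m\ge2$ and index the rows by the grid $\{1,\dots,m\}^{C^2}$. Call $z$ *coded* if, in every column, the entries along every axis-parallel line of the grid sum to zero.

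The rows in $\{1,\dots,m-1\}^{C^2}$ are the *data rows*. Their entries can be chosen freely and extended to a coded matrix. For a row $i$ with exactly $u$ coordinates equal to $m$, take $(-1)^u$ times the sum of the data rows that agree with $i$ in the other coordinates.

**Lemma 2.** *For every list $(i_1,j_1),\dots,(i_u,j_u)$ of $u\le C$ positions, with repetitions allowed, there is $S$ such that $z_S=-\sum_{\ell}z_{i_\ell,j_\ell}$ for all coded $z$.*

*Proof.* Whenever two rows of the list differ in exactly two coordinates, forbid the corresponding two axes. At most $C(C-1)$ axes are forbidden, so we can choose distinct axes $a_1,\dots,a_u$ that are not. Let $R_\ell$ be the line through $i_\ell$ along $a_\ell$, with $i_\ell$ removed.

If $R_\ell$ and $R_{\ell'}$ met, then $i_\ell$ and $i_{\ell'}$ would differ exactly in the coordinates $a_\ell$ and $a_{\ell'}$, which is excluded. So these sets are disjoint. Put $S=j_\ell$ on $R_\ell$ and $S=0$ elsewhere. The rows of $R_\ell$ contribute $-z_{i_\ell,j_\ell}$ to $z_S$. □

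**Proposition 2.** *For every $h\ge2$ and $\eta\in(0,1)$ there are constants $r,c$ such that Hyperclique$(h,q)$ reduces to TS$(r,g)$ with*
$$L=O(N^c),\qquad g=\Big\lceil\frac{q}{(1-\eta)rc}\Big\rceil ,$$
*in time $N^{c+1}$ times a computable function of $q$.*

*Proof.* We choose the parameters in the following order.

- Take distinct primes $\pi_1,\dots,\pi_h$, with product $P$, such that $\varphi(P)/P=\prod_\ell(1-1/\pi_\ell)\ge1-\eta/3$.
- Take an integer $\beta$ such that $\rho=h\beta$ satisfies $\log\beta/\log\rho\ge1-\eta/3$.
- Put $C=\rho^P$ and take $m$ such that $(1-1/m)^{C^2}\ge1-\eta/3$.

Set $r=m^{C^2}$, $c=P\log\rho/\log\beta$ and $w=\lceil\log_\beta N\rceil$.

Call an integer in $[0,\rho^{Pw})$ *well formed* if its digits in base $\rho$ are smaller than $\beta$ and vanish at all positions that are not coprime to $P$. For each residue $s\in[0,P)$ coprime to $P$, the digits at positions $s,s+P,\dots,s+(w-1)P$ form a *slot*. A slot stores a number in $[0,\beta^w)$, and $\beta^w\ge N$. The entries in the data rows provide
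$$g\,\varphi(P)(m-1)^{C^2}\ge(1-\eta)grc\ge q$$
slots, and we give each variable its own slot.

We require that $z$ is coded and that its entries in the data rows are well formed. These are conditions on single transversal sums.

Now consider $h$ variables, stored in entries $z_1,\dots,z_h$ (not necessarily distinct) at residues $s_1,\dots,s_h$. By the Chinese Remainder Theorem, choose $\delta_1,\dots,\delta_h\in[0,P)$ with
$$\delta_\ell\equiv0\pmod{\pi_\ell},\qquad \delta_{\ell'}\equiv s_\ell\pmod{\pi_\ell}\quad\text{for }\ell'\ne\ell .$$
Let $Z=\sum_\ell\rho^{\delta_\ell}z_\ell$. No carry occurs in this addition, because $h(\beta-1)<\rho$.

For $\ell'\ne\ell$, the digit of $Z$ at position $s_\ell+\delta_\ell+uP$ receives the digit of $z_{\ell'}$ at position $s_\ell+\delta_\ell-\delta_{\ell'}+uP$. That position is a multiple of $\pi_\ell$, so the contribution is zero. Hence the values of all $h$ variables can be read from $Z$.

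Since $\sum_\ell\rho^{\delta_\ell}\le C$, Lemma 2 gives $S$ with $z_S=-Z$. We require that the tuple read from $-z_S$ is allowed.

Let $L=r^2\rho^{Pw}=O(N^c)$, and for $S\neq0$ let $T_S$ consist of the integers in $[-L,L]$ that meet all requirements placed on $z_S$. A solution $z$ stores an allowed assignment. Conversely, an allowed assignment gives well formed data entries. Their coded extension has entries of absolute value at most $r\rho^{Pw}$, so it is a solution. Each $T_S$ is computed by decoding the $O(N^c)$ candidate values. □

## 5. From transversal sums to a quadratic function

From now on, asymptotic notation refers to $L\to\infty$. Hidden constants are computable from $p$, $r$, $g$ and the vectors fixed below.

Let $(\nu_j)_{j\in J}$ be a family of $G$ rational vectors with $\sum_j\nu_j=0$. Assume that the largest eigenvalue $\mu$ of $\Gamma=\sum_j\nu_j\nu_j^{\mathsf T}$ is positive and rational, and let $E$ be its eigenspace. A *type* is an element $S\in J^r$, and $\nu_S$ is the concatenation of $\nu_{S(1)},\dots,\nu_{S(r)}$. Put $M=G^{r-1}$.

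Given functions $f_S:\mathbb Z\to\{0,1\}$, define for integer vectors $t=(t_S)_{S\in J^r}$
$$v(t)=\sum_St_S\nu_S,\qquad \Psi(t)=\sum_St_S^2-\frac{\|v(t)\|^2}{\mu M}+\frac12\sum_Sf_S(t_S).\tag{1}$$

**Lemma 3.** *We always have $\Psi\ge0$. If $\dim E\ge g+1$, then from an instance of TS$(r,g)$ one can compute functions $f_S$ and a bound $L'=O(L)$ such that:*

*(a) if $\Psi(t)=0$ for some $t$, then the instance is solvable;*

*(b) if the instance is solvable, then there is an integer vector $\theta\in E^r$ such that the numbers $t_S=\langle\nu_S,\theta\rangle$ are integers and satisfy $|t_S|\le L'$, $\sum_St_S=0$, $v(t)=\mu M\theta$ and $\Psi(t)=0$.*

*Proof.* Let $V$ be the matrix with rows $\nu_S$, so that $v(t)=V^{\mathsf T}t$. Since $\sum_j\nu_j=0$, the matrix $V^{\mathsf T}V$ is block diagonal with $r$ blocks $M\Gamma$. Hence $\|v(t)\|^2\le\mu M\|t\|^2$, with equality exactly when $t=V\theta$ for some $\theta\in E^r$. In that case $v(t)=\mu M\theta$ and $\sum_St_S=0$. In particular $\Psi\geq0$.

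As $\Gamma$ is injective on $E$, the functionals $\langle\nu_j,\cdot\rangle$ span the dual of $E$. Name the indices so that $\nu_0,\dots,\nu_g$ are independent on $E$. The space $E$ is rational, so after clearing denominators we find integer vectors $\theta^1,\dots,\theta^g\in E$ and an integer $\Lambda>0$ such that all products $\langle\nu_j,\theta^\ell\rangle$ are integers and, for $0\le j\le g$,
$$\langle\nu_j,\theta^\ell\rangle=\begin{cases}\Lambda&\text{if }j=\ell,\\0&\text{otherwise.}\end{cases}$$
For $S\in\{0,\dots,g\}^r$ let $f_S$ vanish exactly on $\Lambda T_S$. For all other types let $f_S=0$. Put $L'=rgL\max_{j,\ell}|\langle\nu_j,\theta^\ell\rangle|$.

If $z$ is a solution, then $|z_{i,\ell}|\le L$, and the vector $\theta$ with blocks $\theta_i=\sum_\ell z_{i,\ell}\theta^\ell$ proves (b).

If $\Psi(t)=0$, then $t=V\theta$ with $\theta\in E^r$, and $t_{(0,\dots,0)}=0$. Define $z_{i,\ell}=\langle\nu_\ell-\nu_0,\theta_i\rangle/\Lambda$. Then $z_S=t_S/\Lambda\in T_S$ for all $S\in\{0,\dots,g\}^r$. Each entry of $z$ is itself a transversal sum, hence an integer. This proves (a). □

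From now on we write $L$ for $L'$. In both geometric constructions there are $2L$ *free points* of each type, indexed by $u=-L+1,\dots,L$, so that their total number is $F=2LG^r$. There are also two sets of *anchors* $X_-$ and $X_+=-X_-$.

A balanced bipartition is *proper* if, for a suitable naming of its clusters, $X_-\subseteq A$ and $X_+\subseteq B$. Its *profile* $t$ is defined by letting $L+t_S$ be the number of free points of type $S$ in $A$. Thus $|t_S|\le L$ and $\sum_St_S=0$. A proper bipartition is *sorted* if $A$ contains exactly the free points with $u\le t_S$.

Our aim is to make the weight reproduce $\Psi(t)$, with $\dim E$ as large as possible per coordinate.

## 6. The lower bound under Manhattan norm

Fix $e\ge3$ and let $d=re$. The coordinates are the pairs $(i,\ell)$ with $1\le i\le r$ and $\ell\in\mathbb Z_e$. Let $J=\mathbb Z_e\times\{-1,+1\}$, so that $G=2e$, and let $\sigma_j$ denote the sign of $j\in J$.

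Let $\nu_j\in\mathbb Q^J$ be the $j$-th unit vector minus $\frac1G\mathbf 1$. Then $\Gamma$ is the projection onto the vectors of sum zero, so
$$\mu=1,\qquad\dim E=2e-1 .$$

### 6.1. The point set

Put
$$s=L(G-2),\quad R=100dF,\quad K=1000dR,\quad I=\{-R-s,\dots,R\},\quad H=M|I| .$$

The set $X_-$ consists of the $H$ points $-2K\mathbf 1+4(u',u,\dots,u)$, where $u,u'\in I$ and $u'-u$ is congruent to one of $0,\dots,M-1$ modulo $|I|$. In each coordinate, every value $-2K+4u$ with $u\in I$ occurs $M$ times.

For $j=(\ell,\sigma)$, let $x_j\in\mathbb Z^e$ have the value $4\sigma K$ at position $\ell$, the value $-\sigma K$ at positions $\ell+1$ and $\ell+2$, and zero elsewhere. Let $x_S$ be the concatenation of $x_{S(1)},\dots,x_{S(r)}$. The free point $x_{S,u}$ is obtained by adding the *offset*
$$o_{S,u}=4u-2+f_S(u)-f_S(u-1)$$
to the first coordinate of $x_S$ that has absolute value $K$. The offsets increase strictly with $u$, and $|o_{S,u}|\le4L$.

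All the points are distinct, and $n=2H+F=\Theta(L)$. Since $n\ge4R$, all coordinates have absolute value at most $4K\le1000dn$.

### 6.2. The weight of an optimal solution

We call the centers $a,b$ *regular* if
$$a_{i,\ell}=-2K+4y_{i,(\ell,-1)},\qquad b_{i,\ell}=2K+4y_{i,(\ell,+1)},$$
with $y_{i,(\ell,-1)}\in I$ and $y_{i,(\ell,+1)}\in-I$. We write $y_S=\sum_iy_{i,S(i)}$.

**Lemma 4.** *There is an integer $W_0$, computable in $O(L)$ time, such that the cost of a proper bipartition with profile $t$ at regular centers is at least*
$$W_0+4\Psi(t)+4M\,\big\|y+v(t)/M\big\|^2 .\tag{2}$$
*Equality holds if the bipartition is sorted.*

*Proof.* Let $Y=\sum_{i,j}\sigma_jy_{i,j}$. By "const" we denote terms that depend neither on the bipartition nor on the centers.

For $\alpha\in I$ we have $\sum_{u\in I}|u-\alpha|=\alpha^2+s\alpha+\text{const}$. So the anchors cost
$$4M\|y\|^2-4MsY+\text{const}.\tag{3}$$

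Consider a free point $x=x_{S,u}$. Its $r$ coordinates equal to $\pm4K$ lie outside the corresponding intervals $[a_{i,\ell},b_{i,\ell}]$, and all the others lie inside. For reals $\alpha\le\alpha'$ and $\xi$, let $\bar\xi$ be the point of $[\alpha,\alpha']$ nearest to $\xi$. Then
$$|\xi-\alpha|+|\xi-\alpha'|=\alpha'-\alpha+2|\xi-\bar\xi|,\qquad|\xi-\alpha|-|\xi-\alpha'|=2\bar\xi-\alpha-\alpha'.$$
Summing over the coordinates gives
$$\|x-a\|_1+\|x-b\|_1=4K(d+r)+4Y-8\sum_i\sigma_{S(i)}y_{i,S(i)},\tag{4}$$
$$D(x)=8y_S+2o_{S,u}-4\sum_{i,j}y_{i,j}.\tag{5}$$
The cost of $x$ is half of (4), plus half of (5) if $x\in A$, or minus half of (5) if $x\in B$.

For each $i$ and $j$, exactly $F/G$ free points have $S(i)=j$. So the halves of (4) add up to
$$4F\Big(\frac12-\frac1G\Big)Y+\text{const}=4MsY+\text{const},$$
which cancels the linear term of (3).

The last term of (5) cancels because $A$ and $B$ contain equally many free points. This is the essential use of the size constraint. The rest of (5) contributes
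$$8\sum_St_Sy_S+2\sum_{x_{S,u}\in A}o_{S,u}+\text{const}.$$
The offsets of type $S$ in $A$ add up to at least $\sum_{u\le t_S}o_{S,u}=2t_S^2+f_S(t_S)+\text{const}$, with equality in the sorted case. Moreover $\sum_St_Sy_S=\langle y,v(t)\rangle$, since $\sum_St_S=0$. The cost is therefore at least
$$4M\|y\|^2+8\langle y,v(t)\rangle+4\sum_St_S^2+2\sum_Sf_S(t_S)+\text{const}.$$
Completing the square gives (2). The constant $W_0$ is found by evaluating the sorted bipartition with $t=0$ at $y=0$. □

**Lemma 5.** *Every optimal balanced bipartition is proper and has regular centroids.*

*Proof.* Let $a^0=-2K\mathbf 1$ and $b^0=2K\mathbf 1$. All distances below are Manhattan distances. The anchors of $X_-$ and $X_+$ are within $8dR=0.008K$ of $a^0$ and $b^0$, respectively. Each free point is within $6dK$ of both. As $H\ge200dF$, the optimal weight is at most
$$0.016HK+6dKF\le0.046HK.$$

If both centroids were farther than $K/10$ from $a^0$, then $X_-$ alone would cost more than $0.092HK$. The same holds for $b^0$. So we can name the clusters so that $\|a-a^0\|_1\le K/10$ and $\|b-b^0\|_1\le K/10$.

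It follows that $D<-K$ on $X_-$ and $D>K$ on $X_+$. Comparing with (5) at $y=0$, we also get $|D|\le8L+K/5<K$ on the free points. By Lemma 1, $A$ consists of $H+F/2$ points with smallest values of $D$. Hence the bipartition is proper.

The anchors form a strict majority of each cluster. Therefore, in each coordinate, every median lies in the interval spanned by the anchors of that cluster. No free point has a coordinate in that interval. A median chosen among the coordinates of the cluster is thus a coordinate of an anchor, and this gives regular centroids. □

*Proof of Theorem 1 for $p=1$.* Apply Proposition 2, and then Lemma 3 with $e=\max\{3,\lceil g/2\rceil+1\}$. By Lemmas 4 and 5 the optimal weight is at least $W_0$. If it equals $W_0$, then every optimal bipartition has $\Psi(t)=0$, and the instance is solvable by Lemma 3(a).

Conversely, suppose that the instance is solvable, and take $\theta$ and $t$ from Lemma 3(b). The entry $\theta_{i,j}$ is the average of $t_S$ over the types with $S(i)=j$, so $|\theta_{i,j}|\le L\le R$. Hence $y=-\theta=-v(t)/M$ defines regular centers. At these centers the sorted bipartition with profile $t$ costs $W_0$.

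So $W_0$ is the required threshold. Finally, as $q\to\infty$,
$$d=re=(1+o(1))\frac{q}{2(1-\eta)c},$$
and it suffices to take $\eta$ small. □

### 6.3. Many optimal solutions

The simplest case of the construction gives an unconditional bound.

**Corollary 2.** *For every $d\ge3$ there are arbitrarily large sets of $n$ points in $\mathbb Z^d$ with $\Omega(n^{2d-1})$ optimal balanced bipartitions under Manhattan norm, each of which has centroids such that $D<0$ on $A$ and $D>0$ on $B$.*

*Proof.* Take $r=1$, $e=d$ and $f_S=0$. There are $\Omega(L^{2d-1})$ integer vectors $t\in[-L,L]^{2d}$ of sum zero, and each has $v(t)=t$ and $\Psi(t)=0$. By (2), the sorted bipartition with profile $t$ costs $W_0$ at $y=-t$. So it is optimal, and these centers are centroids.

By (5), $D(x_{S,u})=8(u-t_S)-4$. This is negative for $u\le t_S$ and positive otherwise. The anchors have the right signs by the proof of Lemma 5. □

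## 7. The lower bound under $\ell_p$ norm for $p\ge3$

For $p\ge3$ a coordinate of a point influences both centroids, and we obtain a smaller eigenspace. Put $\tau=1-2^{2-p}$, so that $\gamma_p=1+\tau^2$.

### 7.1. The vectors

Let $\omega$ be a prime, and index $\omega^2$ coordinates by the affine plane $\mathbb F_\omega^2$. We give each of its $\omega+1$ directions $\delta$ an integer multiplicity $w_\delta$. With $w=4^{p-2}$, we assign $w$ to $\lfloor\tau^2\omega\rfloor$ directions, $w(\tau^2\omega-\lfloor\tau^2\omega\rfloor)$ to one more direction, and $0$ to the others. Thus $\sum_\delta w_\delta=w\tau^2\omega$.

The family $(x_j)_{j\in J}$ contains $w_\delta$ copies of each vector in $\{0,\pm1\}^{\omega^2}$ whose support is a line of direction $\delta$. Taking absolute values component-wise, define
$$\nu_j=\Big(x_j,\ \tau\big(|x_j|-\tfrac1\omega\mathbf 1\big)\Big).$$

**Lemma 6.** *We have $\sum_j\nu_j=0$, $\mu=2^\omega w\tau^2\omega$ and $\dim E=\omega^2+\lfloor\tau^2\omega\rfloor(\omega-1)$.*

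*Proof.* All $2^\omega$ sign patterns occur on each line, and the lines of one direction partition the plane. Hence $\sum_j\nu_j=0$, and $\Gamma$ is block diagonal with blocks
$$2^\omega\Big(\sum_\delta w_\delta\Big)\mathrm{Id}\qquad\text{and}\qquad2^\omega\tau^2\omega\sum_\delta w_\delta\Pi_\delta .$$
Here $\Pi_\delta$ is the projection onto the functions of mean zero that are constant on the lines of direction $\delta$. These spaces have dimension $\omega-1$. They are mutually orthogonal, because two non-parallel lines meet exactly once. The claim follows. □

### 7.2. The point set and its weight

Let $d=r\omega^2+1$, $R=F^3$ and $K=F^4$. Since $L$ can be increased freely, we assume that it exceeds a suitable constant. We allow coinciding points for the moment.

The set $X_-$ consists of $F/4$ copies of each of the two points $\big((-1\pm R)\mathbf 1,\,-2K\big)$. The free points are
$$\Big(x_S,\ \frac{o_{S,u}}{2pK^{p-1}}\Big),$$
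where $x_S$ is the concatenation of $x_{S(1)},\dots,x_{S(r)}$. The offsets are chosen in the next lemma.

**Lemma 7.** *One can compute offsets $o_{S,u}=O(1)$ and rationals $W_0$ and $\zeta=\Theta(F^{5-3p})$ such that every proper bipartition has weight at least $W_0+\zeta\Psi(t)$, and every sorted one has weight at most $W_0+\zeta\Psi(t)+O(\zeta/F)$. Moreover, every optimal balanced bipartition is proper.*

*Proof.* The weight is a sum over the coordinates. Put $\psi(\xi)=\xi|\xi|^{p-2}$ and $Q=\frac F2\binom p2R^{p-2}$. Sums over $A$ and $B$ below range over their free points.

*The first $d-1$ coordinates.* Fix a proper bipartition and one of these coordinates, and let $\xi$ denote its value at a free point. Put $\Sigma_A=\sum_A\psi(\xi+1)$. We use the binomial expansion for the anchors and convexity for the free points. At the center $-1+\alpha$, cluster $A$ then costs at least
$$\frac F2R^p+Q\alpha^2+\sum_A|\xi+1|^p-p\alpha\Sigma_A .$$
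This expression is least at $\alpha=p\Sigma_A/(2Q)=O(R^{2-p})$, where it equals
$$\frac F2R^p+\sum_A|\xi+1|^p-\frac{p^2\Sigma_A^2}{4Q}.\tag{6}$$
At this $\alpha$ the true cost exceeds (6) by $O(FR^{p-4}\alpha^4+F\alpha^2)=O(FR^{4-2p})$. The same holds for $B$, with $\xi-1$ in place of $\xi+1$.

Let $\xi_S$ be the value of the coordinate for type $S$. Up to additive constants, $\Sigma_A=\sum_St_S\psi(\xi_S+1)$ and $\Sigma_B=-\sum_St_S\psi(\xi_S-1)$. For $\xi\in\{0,\pm1\}$ we have
$$\psi(\xi+1)+\psi(\xi-1)=2^{p-1}\xi,\qquad\psi(\xi+1)-\psi(\xi-1)=2+2^{p-1}\tau|\xi| .$$
Since $\sum_St_S=0$, the quadratic part of $\Sigma_A^2+\Sigma_B^2$ is therefore
$$2^{2p-3}\Big(\big(\textstyle\sum_St_S\xi_S\big)^2+\tau^2\big(\sum_St_S|\xi_S|\big)^2\Big).$$
Summed over the coordinates, this is $2^{2p-3}\|v(t)\|^2$. So the bounds (6), added over both clusters and these $d-1$ coordinates, give
$$\text{const}+\sum_S\lambda_St_S-\zeta\,\frac{\|v(t)\|^2}{\mu M},\qquad\zeta=\frac{p^2\,2^{2p-5}\mu M}{Q}.\tag{7}$$
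The coefficients $\lambda_S=O(1)$ are explicit rationals that do not depend on the offsets. The error $O(FR^{4-2p})$ is $O(\zeta/F)$.

*The last coordinate.* Choose
$$o_{S,u}=-\lambda_S+\zeta\Big(2u-1+\frac{f_S(u)-f_S(u-1)}2\Big).$$
These offsets are $O(1)$ and increase with $u$.

Cluster $A$ has $F/2$ anchors at $-2K$ and $F/2$ free points near $0$. For a center $\alpha$, apply the inequality $|\xi|^p\ge K^p+pK^{p-1}(\xi-K)$ to $\xi=\alpha+2K$ for the anchors, and to $\xi=o_{S,u}/(2pK^{p-1})-\alpha$ for the free points. The terms in $\alpha$ cancel, so $A$ costs at least $FK^p+\frac12\sum_Ao_{S,u}$. At $\alpha=-K$ this bound is attained up to $O(FK^{-p})=O(\zeta/F)$.

Symmetrically, $B$ contributes $FK^p-\frac12\sum_Bo_{S,u}$. The total is $\sum_Ao_{S,u}+\text{const}$, which is at least
$$\text{const}-\sum_S\lambda_St_S+\zeta\sum_S\Big(t_S^2+\frac12f_S(t_S)\Big),$$
with equality in the sorted case. Adding (7) proves both bounds.

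*Properness.* A proper bipartition has weight $2FK^p+O(FR^p)$. Consider a balanced bipartition that is not proper, and look only at the last coordinate. Setting the offsets to zero changes its weight by $O(F)$. After division by $K$, the values are $-2,0,2$, with multiplicities $F/2,F,F/2$.

The two clusters have opposite sums, of absolute value at most $F-2$. So, for any centers, the sum of the squared deviations is at least
$$4F-\frac{2(F-2)^2}F\ge2F+4 .$$
Since $|\xi|^p\ge1+\frac p2(\xi^2-1)$, the weight is at least $(2F+2p)K^p-O(F)$. As $FR^p=o(K^p)$, this bipartition is not optimal. □

*Proof of Theorem 1 for $p\ge3$.* Apply Proposition 2, and then Lemma 3 with the least prime $\omega$ for which $\dim E\ge g+1$. By Lemma 6 and the Prime Number Theorem, $\omega^2=(1+o(1))g/\gamma_p$ as $q\to\infty$. Hence
$$d=r\omega^2+1=(1+o(1))\frac q{\gamma_p(1-\eta)c},\qquad n=2F=O(N^c).$$

By (1), the values of $\Psi$ are rationals with a common denominator independent of $L$. So every positive value is at least some constant $\varepsilon_0>0$. By Lemmas 3 and 7, the optimal weight is at most $W_0+O(\zeta/F)$ if the instance is solvable, and at least $W_0+\varepsilon_0\zeta$ otherwise. We use the threshold $W_0+\varepsilon_0\zeta/2$. The instance is solvable exactly when the profile of an optimal bipartition satisfies $\Psi(t)=0$.

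The magnitudes of the coordinates, their common denominator and $1/\zeta$ are all polynomial in $L$. We can therefore make the points distinct by an inverse polynomial perturbation that changes every weight by $O(\zeta/F)$. Scaling then gives integer coordinates of $O(\log n)$ bits. □

## 8. Conclusions

Under Hypothesis H, enumerating the pairs of centroids solves size constrained 2-clustering under Manhattan norm with an exponent that is optimal up to $o(d)$. The gap between the Euclidean and Manhattan algorithms noted in [10] thus reflects, in high dimension, a difference between the problems themselves. On integer coordinates of magnitude $O(n)$, removing the size constraint brings the Manhattan exponent down to at most $d+O(1)$.

Two questions remain open. The constant $r$ of Proposition 2 is very large, so in small dimension we only have the combinatorial bound of Corollary 2, which is not a bound on the time needed to find one optimal solution. Moreover, for $p\ge3$ we have no matching algorithm, and we do not claim that $\gamma_p$ is the best constant.
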